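# The Optimal Number of Weight Updates in Generalized Linear Models with Missing Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a streaming data set with responses missing at random, each new batch changes the estimated propensity function, and hence the inverse probability weight of every earlier record. This paper determines how many of these changes are needed. Suppose that $N$ records arrive in $K$ batches of size $n$, and that every weighted total must stay within mean square $\Delta$ of its oracle value. We show that the least number of updates per record is of order
$$
\frac{\log^2Q}{\Delta},\qquad Q=\frac{N\min(\Delta,1/\Delta)}{\max(n,\Delta)},
$$
whenever $Q$ exceeds a constant. In particular, order $\log^2K$ updates per record are necessary and sufficient for a bounded error. The lower bound holds even for schemes that know the distribution and all future covariates and missingness indicators. With no updates, the best tolerance is of order $\min(K,\sqrt N)$, which keeps the fitted generalized linear model within $O_p(N^{-3/4})$ of the oracle fit. We also find the optimal order for positive bounded weights, and construct weights that are never updated but attain the semiparametric efficiency bound for all outcomes at once.

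***Keywords***: Generalized linear model; Streaming data sets; Missing response; Inverse probability weighting; Recourse.

## 1 Introduction

When data arrive in batches, refitting a model after each batch is often impractical. Online updating methods replace the historical data by summary statistics. Examples are the cumulatively updated estimating equation of Schifano et al. (2016) and the renewable estimator of Luo & Song (2020). Their benchmark is the oracle estimator, computed offline from all the data received so far.

Missing responses are commonly handled by inverse probability weighting (IPW) (Horvitz & Thompson, 1952). Weights fitted on the whole sample can give a smaller variance than the true weights (Robins et al., 1994; Hirano et al., 2003). Shi & Luo (2021) carry this gain over to streams by stacking estimating equations. Zhang, Lin & Wang (2023) propose the updatable IPW (UIPW) estimator for the generalized linear model (GLM), in which the weights and the regression coefficient are renewed together. For the identity link and equal batch sizes, their recursion sums to a weighted least squares equation. At batch $k$, a record of batch $j$ has the weight
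$$
\pi(X;\tilde\alpha_j)^{-1}+\nabla_\alpha\{\pi(X;\tilde\alpha_j)^{-1}\}^\top(\tilde\alpha_k-\tilde\alpha_j),
$$
where $\pi$ is the propensity model and $\tilde\alpha_j$ is the online estimate of its parameter. So UIPW, like the oracle, revises every old weight at every batch, about $K/2$ times per record.

UIPW makes these revisions implicitly, for one model chosen in advance. Online one-step estimators (van der Laan & Lendle, 2014) are also tied to a chosen outcome. However, a main attraction of weighting is that one column of weights, computed without the responses, serves every later analysis (Deville & Särndal, 1992; Zubizarreta, 2015; Chan et al., 2016). If that column is distributed with a growing registry, each revision alters a record that has already been released. It is then natural to ask how many times a weight really has to be updated.

We know of no earlier answer. The closest work is on algorithms with recourse. Gupta et al. (2022) keep signed sums of $T$ vectors in $\mathbb R^p$ balanced with $O(p\log T)$ sign changes per step, and Cohen et al. (2016) trade the stability of a sample against its fit. Those bounds do not cover weights, whose changes may be of any size but are paid for in variance. Our contributions are as follows.

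- (a) We find the optimal number of updates, up to constant factors, as a function of the tolerance, the batch size and the number of batches. We do so both for unrestricted weights and for positive bounded weights.
- (b) We give explicit weights that are never updated, have the oracle's asymptotic variance, and approach the oracle at the best possible rate.
- (c) We show that the same law governs the excess risk over the minimax offline weights, and that semiparametric efficiency needs no updates at all.

Several ingredients are borrowed. The weights in (b) are block versions of jackknife pseudo-values (Tukey, 1958). The updating scheme uses the randomized telescoping of McLeish (2011) and Rhee & Glynn (2015). The lower bound is a Bernstein-type inequality of nonlinear approximation (DeVore, 1998), applied to a random walk at its critical Besov smoothness (Ciesielski et al., 1993). All the estimates needed are proved here.

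Section 2 presents the weighting schemes and their theoretical properties. Section 3 extends the results to minimax and efficient weights. Section 4 concludes, and the proofs are in the Appendix.

## 2 Inverse probability weighting with few updates

### 2.1 Methodology

Let $W_i=(\delta_i,Y_i,X_i^\top)^\top$ be i.i.d., where $X_i\in\mathbb R^p$ is always observed and $Y_i$ is observed when $\delta_i=1$. The response is missing at random: $\delta$ and $Y$ are independent given $X$. The records arrive in $K\ge2$ batches of size $n$, and $N=nK$.

Let $\omega(x;\alpha)$ be a parametric weight function; for IPW it is $1/\pi(x;\alpha)$. Let $\hat\alpha_t$ be the offline estimate computed from $(X_i,\delta_i)_{i\le t}$, with limit $\alpha^0$. Write $\omega_t=\omega(\cdot;\hat\alpha_t)$ and $\omega^0=\omega(\cdot;\alpha^0)$.

An *outcome* is a real variable $Z=z(X,Y)$ with $\|Z\|_4<\infty$. Examples are $Y$ and the coordinates of the GLM score
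$$
S(W;\beta)=\frac{X(Y-\mu)}{V(\mu)g'(\mu)},\qquad g(\mu)=X^\top\beta,
$$
where $g$ is the link and $V$ the variance function.

A *scheme* assigns, after batch $k$, a weight $w_{ik}$ to each record $i\le nk$. The weight may depend on $(X_j,\delta_j)_{j\le nk}$ and on independent randomization. For $t=nk$, the weighted total and the oracle total are
$$
T_t(Z)=\sum_{i\le t}\delta_iw_{ik}Z_i,\qquad T_t^*(Z)=\sum_{i\le t}\delta_i\omega_t(X_i)Z_i .
$$
The scheme has *tolerance* $\Delta$ if
$$
\max_{k\le K}E\{T_{nk}(Z)-T^*_{nk}(Z)\}^2\le\Delta\|Z\|_4^2\quad\text{for every outcome }Z. \tag{1}
$$
An *update* is a pair $(i,k)$ with $i\le n(k-1)$ and $w_{ik}\ne w_{i,k-1}$. The *update rate* is the expected number of updates divided by $N$. Weights that are never updated are called *frozen*.

**Frozen weights.** The idea is to let new records carry the correction that the oracle would apply to old ones. Take a grid $0=t_0<t_1<\cdots$ with $t_1\le n$, whose gaps $L_b=t_b-t_{b-1}$ satisfy $L_b\le L_{b+1}\le3L_b$. Give record $i$ the weight $v_i(X_i)$, where $v_i=\omega_{t_1}$ for $i\le t_1$ and
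$$
v_i=\frac{t_b\,\omega_{t_b}-t_{b-1}\,\omega_{t_{b-1}}}{t_b-t_{b-1}},\qquad t_b<i\le t_{b+1},\quad b\ge1. \tag{2}
$$
Here $t_0\omega_{t_0}$ means zero. The correction still outstanding at time $t$ is the function
$$
D_t=t\,\omega_t-\sum_{i\le t}v_i . \tag{3}
$$

For large batches we use a version without delay. For a set $A$ of records, let $\Omega(A)=|A|\,\omega(\cdot;\hat\alpha(A))$, where $\hat\alpha(A)$ is fitted on $A$, and let $\Omega(\emptyset)=0$. Split batch $k$ into halves $A_k,A_k'$ whose sizes differ by at most one, and let $P_k$ be the set of earlier records. Put $\Omega_0=0$ and $\Omega_k=\Omega(P_k\cup A_k)+\Omega(P_k\cup A_k')-\Omega(P_k)$. Use the weight functions
$$
\frac{\Omega(P_k\cup A'_k)-\Omega(P_k)}{|A_k|}\ \text{ on }A_k,\qquad
\frac{\Omega(P_k\cup A_k)-\Omega_{k-1}}{|A'_k|}\ \text{ on }A'_k. \tag{4}
$$

**Weights with few updates.** For a smaller tolerance, we split the correction by time scale and apply each part to a random subset of the records. Let
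$$
Q=\frac{N\min(\Delta,1/\Delta)}{\max(n,\Delta)}\ge2,\qquad
[k]_l=\max\bigl\{2^{\lfloor\log_2k\rfloor},\ 2^l\lfloor k/2^l\rfloor\bigr\}.
$$
Thus $[k]_l$ is $k$ with its last $l$ binary digits set to zero, except that the leading digit is always kept.

*Step 1*: Choose base weights $v_i$, targets $f_k$ and levels $l_0,\dots,l_1$.

- Case I, $\Delta\le(1+\log K)^2$. Take $v_i=0$, $f_k=\omega_{nk}$, $l_0=0$ and $l_1=\lfloor\log_2\{K\min(\Delta,1)\}\rfloor$.
- Case II, $\Delta>(1+\log K)^2$. Take $l_0=\lfloor\log_2\max(1,\Delta/n)\rfloor$ and $l_1=\lfloor\log_2(K/\Delta)\rfloor$. Define $v_i$ by (2) on the grid $n,2n,4n,\dots,2^{l_1}n$, continued by the multiples of $2^{l_1}n$. Take $f_k=D_{nk}/(nk)$.

*Step 2*: Put $J=l_1-l_0+1$, $d_{lk}=f_{[k]_l}-f_{[k]_{l+1}}$ for $l_0\le l<l_1$, and $d_{l_1k}=f_{[k]_{l_1}}$. Let
$$
\lambda_{lk}=\min\Bigl\{1,\ \frac J\Delta\min\Bigl(1,\frac{2^l}{[k]_l}\Bigr)\Bigr\},
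$$
except that $\lambda_{l_1k}=1$ in Case I.

*Step 3*: When record $i$ arrives, draw independent uniform variables $U_{il}$ on $(0,1)$. After batch $k$, set
$$
w_{ik}=v_i(X_i)+\sum_{l=l_0}^{l_1}\frac{1\{U_{il}\le\lambda_{lk}\}}{\lambda_{lk}}\,d_{lk}(X_i). \tag{5}
$$
In other words, inverse probability weighting is applied to the updates themselves.

### 2.2 Theoretical properties

We use the following conditions.

**C1.** The parameter set $\mathcal A\ni\alpha^0$ is convex, and $\omega(x;\cdot)$ is twice continuously differentiable. The functions $\omega^0(x)$, $\nabla_\alpha\omega(x;\alpha)$ and $\nabla_\alpha^2\omega(x;\alpha)$ are bounded uniformly in $x$ and $\alpha\in\mathcal A$.

**C2.** $\hat\alpha_t\in\mathcal A$ and $t(\hat\alpha_t-\alpha^0)=\sum_{i\le t}\xi_i+r_t$, where $\xi_i=\xi(X_i,\delta_i)$ is bounded and centered, and $\sup_t\|r_t\|_q<\infty$ for every finite $q$.

**C3.** $1\le\omega(x;\alpha)\le\bar\omega$ for all $x$ and $\alpha\in\mathcal A$.

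**C4.** There is an outcome $Z$ for which $m(X)=E(Z\mid X)$ is bounded, $m(X)^2\le C\operatorname{Var}(Z\mid X)$, and $\operatorname{Var}(a^\top\xi)>0$, where $a=E\{\delta Z\nabla_\alpha\omega(X;\alpha^0)\}$.

Conditions C1 and C2 do not require a correct propensity model. Under C3, we call a scheme *proper* if all its weights lie in $[1/2,\bar\omega+1/2]$. Condition C4 is needed only for lower bounds. It says that some outcome is noisy and is affected, to first order, by the estimation of $\alpha$. Constants $c,C$, and those in $\asymp$, do not depend on $n$, $K$ or $\Delta$.

**Lemma 1.** Let $X$ be bounded with $E(XX^\top)$ nonsingular, and let $P(\delta=1\mid X)=\{1+\exp(-X^\top\alpha^0)\}^{-1}$. Let $\hat\alpha_t$ maximize the likelihood over a compact convex set $\mathcal A$ with $\alpha^0$ in its interior. Then C1–C3 hold, and $\xi$ has a nonsingular covariance matrix.

The proof is given in Appendix A.1. In this model, suppose that $\|Y\|_4<\infty$, $E(Y\mid X)$ is bounded and $\operatorname{Var}(Y\mid X)\ge c$. Then C4 holds for $Z=Y$ or for $Z=Y+\partial_{\alpha_1}\omega(X;\alpha^0)$, since these two outcomes cannot both have $a=0$.

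**Theorem 2.** Assume C1 and C2, and let $Z$ be any outcome.

(i) The frozen weights (2) with $t_b=b^2$ satisfy $E\{T_t(Z)-T_t^*(Z)\}^2\le C\sqrt t\,\|Z\|_4^2$ for every $t\ge1$.

(ii) If $n\ge K$, the frozen weights (4) have tolerance $CK$.

Under C3, both statements remain true after the weights are clipped to $[1/2,\bar\omega+1/2]$.

The proof is given in Appendix A.2. Let $R(\Delta)$ be the infimum of the update rate over all schemes with tolerance $\Delta$, and let $R^+(\Delta)$ be the infimum over proper schemes.

**Theorem 3.** Under C1, C2 and C4, there is a constant $Q_0$ such that, whenever $Q\ge Q_0$,
$$
R(\Delta)\asymp\frac{\log^2Q}{\Delta}. \tag{6}
$$
If C3 also holds, then
$$
R^+(\Delta)\asymp\frac{\log^2Q}{\Delta}+\frac1{\sqrt{\max(n,\Delta)}}. \tag{7}
$$
The upper bounds do not need C4. The lower bounds hold even if (1) is required only for the one outcome in C4, and even if the weights may depend on the distribution and on all of $(X_i,\delta_i)_{i\le N}$.

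The upper bounds are proved in Appendix A.3 and the lower bounds in Appendix A.4.

**Remark 1.** For large $K$, the two theorems also settle the ends of the range. Taking $\Delta=\min(K,\sqrt N)/Q_0$ in (6) shows that the least tolerance of frozen weights is of order $\min(K,\sqrt N)$. Taking $\Delta=Q_0/K$ shows that $R(\Delta)\asymp K$ for all smaller $\Delta$. Between these ends, $R(1)\asymp\log^2K$ for every batch size. For $n=1$ the orders are as follows, with $c$ small and $C$ large.

| Tolerance $\Delta$ | $R(\Delta)$ | $R^+(\Delta)$ |
|---|---|---|
| $C\sqrt N$ | $0$ | $0$ |
| $c\sqrt N$ | $N^{-1/2}$ | $N^{-1/4}$ |
| $N^\gamma$, $0<\gamma<1/2$ | $N^{-\gamma}\log^2N$ | $N^{-\gamma/2}$ |
| $1$ | $\log^2N$ | $\log^2N$ |
| $N^{-\gamma}$, $0<\gamma<1$ | $N^{\gamma}\log^2N$ | $N^{\gamma}\log^2N$ |
| $1/N$ or less | $N$ | $N$ |

With proper weights, improving on the frozen tolerance by a large constant factor already takes order $N^{3/4}$ updates in total.

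**Remark 2.** The square in (6) has a simple source. The oracle's correction behaves like a random walk, which must be followed on about $\log Q$ dyadic time scales. Each scale receives a share $\Delta/\log Q$ of the tolerance, and so costs $(\log Q)/\Delta$ updates per record. The lower bound shows that the scales cannot share this cost.

We now turn to the regression coefficient, under one more condition.

**C5.** $X$ is bounded, $\|Y\|_4<\infty$, and $g^{-1}$ and $1/(Vg')$ are infinitely differentiable on the relevant range. The function $\Psi(\beta)=E\{\delta\omega^0(X)S(W;\beta)\}$ has a zero $\beta^0$ at which $\nabla\Psi$ is nonsingular.

**Corollary 4.** Assume C1, C2 and C5, and use any scheme with tolerance $\Delta=o(N^2)$. There is a ball around $\beta^0$ in which, with probability tending to one, $T_N\{S(\cdot;\beta)\}=0$ and $T^*_N\{S(\cdot;\beta)\}=0$ have unique solutions $\hat\beta$ and $\hat\beta^*$. Moreover,
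$$
\hat\beta-\hat\beta^*=O_p(\sqrt\Delta/N).
$$

The proof is given in Appendix A.5. Thus the frozen weights of Theorem 2(i) give $\hat\beta-\hat\beta^*=O_p(N^{-3/4})$, and hence the oracle property, for all such GLMs and with no constraint on $K$. With $O(\log^2K)$ updates per record the gap is $O_p(N^{-1})$.

## 3 Extension to minimax and efficient weights

### 3.1 Excess risk over the best offline weights

One might hope to save updates by seeking a small risk instead of imitating a particular oracle. Suppose that $E(Y\mid X)=X^\top\theta$ with $|\theta|\le1$, and that $\operatorname{Var}(Y\mid X)\le1$. The worst-case conditional mean squared error of $\sum_{i\le t}\delta_iw_iY_i$ as an estimate of $\sum_{i\le t}Y_i$ is
$$
\mathrm{MSE}_t(w)=\sum_{i\le t}(\delta_iw_i-1)^2+\Bigl|\sum_{i\le t}(\delta_iw_i-1)X_i\Bigr|^2 .
$$
This is the usual type of criterion for minimax balancing weights (see Kallus, 2020). Its minimum is of order $t$, so an excess of $\Delta$ is comparable to losing $\Delta$ records.

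**Corollary 5.** Let $X$ be bounded, $E(\delta XX^\top)$ nonsingular and $P(\delta=0,X\ne0)>0$. For $Q$ above a constant, the least update rate among schemes with
$$
\max_{k\le K}E\Bigl\{\mathrm{MSE}_{nk}(w_{\cdot k})-\min_w\mathrm{MSE}_{nk}(w)\Bigr\}\le\Delta
$$
is of order $\Delta^{-1}\log^2Q$.

The proof is given in Appendix A.5.

### 3.2 Efficient frozen weights

The IPW oracle with a parametric propensity model is in general not semiparametrically efficient. Frozen weights can do better than it. We feed the imbalance of each block into the next, in the spirit of self-balancing walks (Alweiss et al., 2021).

Let $X$ lie in a cube. Partition the cube into $\lfloor b^{1/(2p)}\rfloor^p$ congruent cells, and let $\mathcal C_b(x)$ be the cell containing $x$. Let block $b$ consist of the records $(b-1)^2<i\le b^2$. Put $\hat\omega_1=1$ and $\hat\omega_b=\omega_{(b-1)^2}$ for $b\ge2$. Let $\hat P_b(x)$ be $b^{-2/3}$ plus the fraction of the first $(b-1)^2$ records in $\mathcal C_b(x)$, the fraction being zero for $b=1$. Define
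$$
\phi_b(x)=\frac{\hat\omega_b(x)}{\hat P_b(x)}\sum_{i\in\text{block }b}1\{X_i\in\mathcal C_b(x)\}\{\delta_i\hat\omega_b(X_i)-1\}.
$$
Set $w_1=1$, and give record $i$ of block $b+1$ the frozen weight
$$
w_i=\hat\omega_{b+1}(X_i)-\frac{\phi_b(X_i)}{2b+1}. \tag{8}
$$

**Theorem 6.** Assume C1–C3 and $\omega^0=1/\pi$, where $\pi(x)=P(\delta=1\mid X=x)$. For every outcome $Z$, with $m(X)=E(Z\mid X)$, the weights (8) satisfy
$$
T_t(Z)=\sum_{i\le t}\Bigl[m(X_i)+\frac{\delta_i\{Z_i-m(X_i)\}}{\pi(X_i)}\Bigr]+o_p(\sqrt t). \tag{9}
$$
Under C5, the weighted GLM estimator is asymptotically linear. Its influence function is $-\{\nabla\Psi(\beta^0)\}^{-1}$ times the summand in (9) for $Z=S(W;\beta^0)$.

The proof is given in Appendix A.6. After centering, these are the efficient influence functions when the law of $(X,Y)$ is unrestricted (Robins et al., 1994; Hahn, 1998). No smoothness of $m$ is assumed, and no outcome model is fitted.

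## 4 Conclusions and future works

Updating the weights of past records is unnecessary for first-order efficiency. It matters at second order, where its cost is given by (6) and (7). A bounded distance from the oracle totals, or a bounded excess risk, takes order $\log^2K$ updates per record, against order $K$ for the oracle and UIPW.

The results have three limits. First, we count changes to weights, not memory or running time; scheme (5) needs the covariates of the records that it updates. Second, the lower bounds concern weighted totals, including weighted scores, and the risk in Section 3.1. Corollary 4 is only an upper bound for a particular coefficient. The score of a GLM that is correctly specified given all of $X$ has $a=0$ at $\beta^0$, so that analysis alone may need fewer updates. Third, the batch sizes are equal and the dimension is fixed. Irregular batches, growing dimension and the exact constant in (6) remain open.

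## Appendix A

We normalize $\|Z\|_4=1$. For a random function $f$, let $|f|_\infty=\sup_x|f(x)|$. Write $f=O_*(s)$ if the $L^q$ norm of $|f|_\infty$ is at most $C_qs$ for every finite $q$. For a random variable, $O_2(s)$ means that its $L^2$ norm is at most $Cs$. By Hölder's inequality, $f=O_*(s)$ implies $Z_if(X_i)=O_2(s)$, whatever the dependence.

Let $\Gamma f=\int\delta\,z(x,y)f(x)\,dP$, where $f$ is held fixed in the integral. Then $|\Gamma f|\le|f|_\infty$.

### A.1 Proof of Lemma 1 and basic expansions

*Proof of Lemma 1.* C1 and C3 follow from boundedness. Let $\ell_t$ be the average log-likelihood and $\mathcal I$ the information matrix. Put $\xi=\mathcal I^{-1}X\{\delta-\pi(X)\}$, which has covariance $\mathcal I^{-1}$.

By Hoeffding's inequality, outside an event of probability $Ce^{-ct}$, the function $\ell_t$ is $c$-strongly concave on $\mathcal A$ and $|\nabla\ell_t(\alpha^0)|$ is below any prescribed constant. Then $|\hat\alpha_t-\alpha^0|\le C|\nabla\ell_t(\alpha^0)|$, and $\hat\alpha_t$ is an interior point. Expanding the score equation gives
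$$
|r_t|\le Ct\{|\nabla\ell_t(\alpha^0)|^2+|\nabla^2\ell_t(\alpha^0)+\mathcal I|^2\}.
$$
All moments of the right side are bounded, by the Marcinkiewicz–Zygmund inequality. On the exceptional event $|r_t|\le Ct$. This proves C2. ∎

Now assume C1 and C2. Put $B_t=\sum_{i\le t}\xi_i$, $\dot\omega=\nabla_\alpha\omega(\cdot;\alpha^0)$, $a=E\{\delta Z\dot\omega(X)\}$, $F_t=t(\omega_t-\omega^0)$ and $F_0=0$. Since $t|\hat\alpha_t-\alpha^0|^2$ has bounded moments, Taylor's formula gives
$$
F_t=\dot\omega^\top B_t+O_*(1),\qquad F_t-F_s=O_*(\sqrt{t-s})\quad(0\le s<t). \tag{A1}
$$
For $s\le t$, we have
$$
\frac1t\sum_{i\le t}\delta_iZ_iF_s(X_i)=\Gamma F_s+O_2(1)=a^\top B_s+O_2(1). \tag{A2}
$$
Indeed, the $O_*(1)$ term in (A1) contributes $O_2(1)$. The remaining error is the product of $B_s$ and $t^{-1}\sum_{i\le t}\{\delta_iZ_i\dot\omega(X_i)-a\}$, whose $L^4$ norms are at most $C\sqrt s$ and $C/\sqrt t$. In particular,
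$$
T_t^*=\sum_{i\le t}\delta_iZ_i\omega^0(X_i)+\Gamma F_t+O_2(1). \tag{A3}
$$

### A.2 Proof of Theorem 2

**Lemma A.** Take any grid allowed in (2). Let $t_b\le t<t_{b+1}$ with $b\ge1$, and let $t_1\le s<t$. Then:

(a) $D_t=O_*(\sqrt{L_b})$ and $D_t-D_s=O_*(\sqrt{t-s})$;

(b) $\sum_{i\le t}\delta_iZ_iv_i(X_i)+\Gamma D_t=T_t^*+O_2(\sqrt b)$;

(c) $t^{-1}\sum_{i\le t}\delta_iZ_iD_t(X_i)=\Gamma D_t+O_2\{1+\log(L_b/L_1)\}$.

The statements not involving $s$ also hold for $t=t_1$.

*Proof.* Let $H_j=F_{t_j}-F_{t_{j-1}}=O_*(\sqrt{L_j})$ and $\tilde v_i=v_i-\omega^0$. Then $\tilde v_i=F_{t_1}/t_1$ for $i\le t_1$, and $\tilde v_i=H_j/L_j$ for $t_j<i\le t_{j+1}$. Hence
$$
D_t=F_t-\sum_{i\le t}\tilde v_i
=(F_t-F_{t_{b-1}})-F_{t_1}-\sum_{j<b}\frac{L_{j+1}-L_j}{L_j}H_j-\frac{t-t_b}{L_b}H_b . \tag{A4}
$$
We have $t-t_{b-1}\le4L_b$ and $(L_{j+1}-L_j)/\sqrt{L_j}\le3(\sqrt{L_{j+1}}-\sqrt{L_j})$. This gives the first bound in (a), and also the second when $t-s\ge L_b$. If $t-s<L_b$, then $s>t_{b-1}$, so $\tilde v_i=O_*(L_b^{-1/2})$ for $s<i\le t$. The second bound then follows from (A1).

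By (A3), the error in (b) is $\sum_{i\le t}\{\delta_iZ_i\tilde v_i(X_i)-\Gamma\tilde v_i\}+O_2(1)$. The terms with $i\le t_1$ sum to $O_2(1)$ by (A2). The other terms are martingale differences, with total second moment at most $C\sum_{j\le b}L_{j+1}/L_j\le Cb$.

Finally, (A4) writes $D_t$ as a linear combination of the $F_u$, $u\le t$. The absolute coefficients sum to at most $C\{1+\log(L_b/L_1)\}$, because $x-1\le2\log x$ on $[1,3]$. So (c) follows from (A2). ∎

For $t_b=b^2$ we have $L_b=2b-1$ and $b\le\sqrt t$. Parts (a) and (b) give $T_t-T_t^*=O_2(t^{1/4})$, which is (i).

For (ii), expansion (A1) applies to any fixed set of records. Therefore $\Omega_k=nk\,\omega^0+F_{nk}+O_*(1)$, and each function in (4) equals $\omega^0+O_*(n^{-1/2})$. The weight functions of the first $nk$ records sum to $\Omega_k$. With $\tilde v_i$ again denoting the weight function minus $\omega^0$, (A3) gives
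$$
T_{nk}-T^*_{nk}=\sum_{i\le nk}\{\delta_iZ_i\tilde v_i(X_i)-\Gamma\tilde v_i\}+O_2(1).
$$
The function used on $A_j$ depends only on $P_j\cup A_j'$. Thus the sums over $A_1,A_2,\dots$ are martingale differences with bounded second moments. The same holds for $A_1',A_2',\dots$. The total is $O_2(\sqrt k)$, which is (ii).

Under C3, clipping moves weight $i$ by at most $|\tilde v_i|_\infty1\{|\tilde v_i|_\infty>1/2\}\le4|\tilde v_i|_\infty^3$. The total changes by $O_2(\sum_{j\le b}L_j^{-1/2})=O_2(\sqrt b)$ in (i). It changes by $O_2(k/\sqrt n)=O_2(\sqrt k)$ in (ii), since $k\le n$. ∎

### A.3 Proof of the upper bounds in Theorem 3

We show that, for $Q\ge2$, scheme (5) has tolerance $C\Delta$ and update rate at most $C\Delta^{-1}\log^2Q$. This suffices, because replacing $\Delta$ by $\Delta/C$ changes $Q$ by a bounded factor.

In both cases $l_1\ge l_0$ and $J\le C\log Q$. This is immediate except in Case I with $\Delta>1$, where it follows from $Q\ge K/\Delta^2\ge K/(1+\log K)^4$ and $Q\ge2$. In Case I we also have $\Delta\le CJ^2$.

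Note that $k/2<[k]_l\le k$ and $k-[k]_l<2^l$, and that $[k]_l$ determines $[k]_{l+1}$. For $l<l_1$, we have $d_{lk}=0$ unless $k\ge2^{l+1}$.

**Tolerance.** Let $k/2\le j\le k$. In Case I,
$$
f_k-f_j=\frac{F_{nk}-F_{nj}}{nk}-\frac{(k-j)F_{nj}}{njk}=O_*\Bigl(\frac{\sqrt{k-j}}{k\sqrt n}\Bigr). \tag{A5}
$$
In Case II the same bound holds with $D$ in place of $F$, by Lemma A(a) and $L_b\le t_b$. Apart from the top level in Case I, it follows that
$$
d_{lk}=O_*\Bigl(\frac{\sqrt{\min(2^l,k)}}{k\sqrt n}\Bigr). \tag{A6}
$$
For the top level in Case II, (A6) follows directly from Lemma A(a).

Given the data, the indicators in (5) are independent over $i$ and $l$. The conditional variance of $T_{nk}$ is therefore
$$
\sum_{i\le nk}\sum_l\delta_iZ_i^2d_{lk}(X_i)^2(\lambda_{lk}^{-1}-1).
$$
The top level in Case I contributes zero. For the other levels, $\lambda_{lk}^{-1}-1\le(\Delta/J)\,k/\min(2^l,k)$. By (A6), each level contributes at most $C\Delta/J$ in expectation, and the total is at most $C\Delta$.

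The conditional mean of $w_{ik}$ is $v_i(X_i)+f_{[k]_{l_0}}(X_i)$. In Case I this is exactly the oracle weight. In Case II we have $n(k-[k]_{l_0})\le\Delta$, so by (A5), replacing $f_{[k]_{l_0}}$ with $f_k$ changes the total by $O_2(\sqrt\Delta)$. Lemma A(b) and (c) then give
$$
\sum_{i\le nk}\delta_iZ_i(v_i+f_k)(X_i)=T^*_{nk}+O_2(\sqrt b+1+\log K)=T^*_{nk}+O_2(\sqrt\Delta),
$$
because $b\le l_1+1+K/2^{l_1}\le C\Delta$ and $1+\log K\le\sqrt\Delta$.

**Updates.** The level-$l$ term in (5) depends on $k$ only through $[k]_l$. So it can change only when $k$ is a multiple of $2^l$ or, for $l=l_1$, a power of two below $2^{l_1}$. At such a time it changes only for records with $U_{il}\le\max(\lambda_{lk},\lambda_{l,k-1})$.

Leave aside the top level in Case I. At a multiple of $2^l$, the expected number of such records is at most $Cn2^lJ/\Delta$, and there are at most $K/2^l$ multiples. The powers of two add at most $\sum_{e<l_1}2n2^eJ/\Delta\le2NJ/\Delta$. Thus each level costs at most $CNJ/\Delta$ updates.

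The top level in Case I costs at most $NK/2^{l_1}+N\le3N/\min(\Delta,1)\le CNJ^2/\Delta$. Hence the update rate is at most $CJ^2/\Delta$.

**Proper weights.** Put $\epsilon_l=2^{-(l-l_0)/4}/64$ for $l<l_1$ and $\epsilon_{l_1}=1/8$, so that $\sum_l\epsilon_l\le1/4$. Replace $\lambda_{lk}$ by
$$
\min\{1,\max(\lambda_{lk},|d_{lk}|_\infty/\epsilon_l)\},
$$
and clip the resulting weights to $[1/2,\bar\omega+1/2]$. Clipping creates no updates. Before clipping, the conditional mean is unchanged and the conditional variance is no larger.

By (A6), the new probabilities add at most $C\sqrt{n2^l}/\epsilon_l$ expected updates at each multiple of $2^l$. They add at most $C\sqrt{n2^{l_1}}$ at all the powers of two together. The extra number of updates is therefore at most
$$
C\sum_{l\ge l_0}^{l_1}\frac{K\sqrt n\,2^{-l/2}}{\epsilon_l}\le\frac{CN}{\sqrt{n2^{l_0}}}.
$$
In Case II, $n2^{l_0}\asymp\max(n,\Delta)$. In Case I, either $n\ge\Delta$, or $n^{-1/2}\le1\le CJ^2/\Delta$. So the update rate obeys (7).

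It remains to bound the effect of clipping. The top term in Case I lies in $[1,\bar\omega]$, and we omit it from the sums below. Any other level term is at most $\epsilon_l$ in absolute value if $|d_{lk}|_\infty\le\epsilon_l$, and equals $d_{lk}(X_i)$ otherwise. Thus clipping moves $w_{ik}$ by at most
$$
16|\tilde v_i|_\infty^3+\sum_l|d_{lk}|_\infty^{11}\epsilon_l^{-10},
$$
where the first term is absent in Case I.

In Case II, the first term changes the total by $O_2(\sum_{j\le b}L_j^{-1/2})=O_2(1+\Delta^{3/2}N^{-1/2})$. This is $O_2(\sqrt\Delta)$, since $Q\ge2$ implies $\Delta^2\le N$.

At most $1+\log_2k$ levels are nonzero, and each has $\epsilon_l\ge k^{-1/4}/64$ and $d_{lk}=O_*\{(nk)^{-1/2}\}$. So the second term changes the total by $O_2(1/k)$, which is $O_2(\sqrt\Delta)$ when $k\ge1/\Delta$. When $k<1/\Delta$, we are in Case I and every $\lambda_{lk}$ equals one. The weights are then the oracle weights and are not clipped. ∎

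### A.4 Proof of the lower bounds in Theorem 3

Let $Z$ be the outcome in C4, and put $m_i=m(X_i)$ and $e_{ik}=\delta_im_i\{w_{ik}-\omega_{nk}(X_i)\}$. Condition on all covariates, all missingness indicators and the randomization. The weights are then fixed, and the $Z_i$ are independent with means $m_i$. Hence
$$
E(T_{nk}-T_{nk}^*)^2=E\Bigl(\sum_ie_{ik}\Bigr)^2+E\sum_i\delta_i\operatorname{Var}(Z_i\mid X_i)\{w_{ik}-\omega_{nk}(X_i)\}^2 .
$$
By (1) and C4,
$$
E\Bigl(\sum_ie_{ik}\Bigr)^2\le\Delta,\qquad E\sum_ie_{ik}^2\le C\Delta. \tag{A7}
$$

**(a) Windows.** Let $G=\lfloor K\min(\Delta,1)/4\rfloor$. It is large, because $K\min(\Delta,1)\ge Q\ge Q_0$. The range $K/2\le k\le K$ contains at least $cK/G$ windows $\{k_0,\dots,k_0+G\}$ that overlap only at endpoints. Fix one, and let $M$ be the number of updates at times $k_0<k\le k_0+G$.

For $k$ in the window, put $u_{ik}=\delta_im_i\{w_{ik}-\omega_{nk_0}(X_i)\}$ if $i\le nk$, and $u_{ik}=0$ otherwise. Let $\Phi_k=\sum_iu_{ik}$. By (A7) and the bound (A5) for $\omega_{nk}-\omega_{nk_0}$,
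$$
E\sum_iu_{ik}^2\le C\Delta+CG/K\le C\Delta. \tag{A8}
$$
By (A7), and (A2) applied to the outcome $m(X)$,
$$
\Phi_k=a^\top B_{nk}-\frac k{k_0}a^\top B_{nk_0}+O_2(1+\sqrt\Delta). \tag{A9}
$$

**(b) $\Phi$ fluctuates on every scale.** A sum $\zeta$ of $nh$ copies of the bounded nondegenerate variable $a^\top\xi$ satisfies $E|\zeta|\ge(E\zeta^2)^{3/2}(E\zeta^4)^{-1/2}\ge c\sqrt{nh}$. So (A9) gives
$$
E|\Phi_{k+h}-\Phi_k|\ge c\sqrt{nh}-Ch\sqrt{n/K}-C(1+\sqrt\Delta).
$$
Put $h_0=\max(1,\Delta/n)$ and $h_1=G/\{2\max(1,\Delta)\}$, so that $h_1/h_0\asymp Q$. Let $\Lambda$ be the set of powers of two in $[\kappa h_0,h_1/\kappa]$, where $\kappa$ is a large constant. For $h\in\Lambda$, both subtracted terms are at most $C\sqrt{nh/\kappa}$. Therefore
$$
\mathcal V_h=\sum_{k=k_0}^{k_0+G-h}|\Phi_{k+h}-\Phi_k|\quad\text{satisfies}\quad E\mathcal V_h\ge cG\sqrt{nh}\qquad(h\in\Lambda). \tag{A10}
$$
If $Q_0$ is large enough in terms of $\kappa$, then $|\Lambda|\ge c\log Q$.

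**(c) Few updates cannot produce these fluctuations.** For each record, cut the part of the window in which it is present into runs between consecutive updates. On a run $s$, of length $\ell_s$, the value $u_{ik}$ is a constant $u_s$. Thus $\Phi_k=\sum_su_s1\{k\in s\}$. There are three kinds of run.

1. A run covering the whole window contributes nothing to $\mathcal V_h$.
2. A run of a record that arrives after $k_0$ and is not updated in the window contributes at most $h|u_s|$. There are at most $nG$ such runs, and all contain the time $k_0+G$. By the Cauchy–Schwarz inequality and (A8), the sum of their $|u_s|$ has mean at most $C\sqrt{nG\Delta}$.
3. Every other run begins or ends at an update, so there are at most $2M$ of them. Each contributes at most $2|u_s|\min(h,\ell_s)$.

With $\sum'$ denoting the sum over runs of the third kind, we obtain
$$
E\mathcal V_h\le Ch\sqrt{nG\Delta}+2E\sum\nolimits'|u_s|\min(h,\ell_s). \tag{A11}
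$$
Divide by $\sqrt h$ and sum over $h\in\Lambda$. The key fact is that
$$
\sum_{j\ge0}2^{-j/2}\min(2^j,\ell)\le C\sqrt\ell,
$$
with no logarithmic factor. Since $h_1\Delta\le G$, (A10) and (A11) yield
$$
c|\Lambda|G\sqrt n\le CG\sqrt n+CE\sum\nolimits'|u_s|\sqrt{\ell_s}.
$$
Now $\sum_su_s^2\ell_s=\sum_k\sum_iu_{ik}^2$, whose mean is at most $CG\Delta$ by (A8). Two applications of the Cauchy–Schwarz inequality give
$$
E\sum\nolimits'|u_s|\sqrt{\ell_s}\le C\sqrt{G\Delta\,EM}.
$$
For large $Q_0$ we conclude that $EM\ge c\,nG|\Lambda|^2/\Delta$. Summing over the windows gives at least $cN\Delta^{-1}\log^2Q$ expected updates, which proves (6).

**(d) Proper weights.** Here $|u_s|\le C$, so the last term in (A11) is at most $ChEM$. Take the smallest $h\in\Lambda$, which is at most $2\kappa h_0$. The first term in (A11) is at most $CG\sqrt{nh/\kappa}$, and is absorbed by (A10) when $\kappa$ is large. Thus
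$$
EM\ge cG\sqrt{n/h}\ge \frac{c\,nG}{\sqrt{\max(n,\Delta)}}.
$$
Summing over the windows and combining with (6) proves (7). ∎

### A.5 Proofs of Corollaries 4 and 5

*Corollary 4.* Let $\mathcal B$ be a small closed ball around $\beta^0$. The derivatives of $S(W;\beta)$ of order at most $p+2$ are outcomes whose $L^4$ norms are bounded on $\mathcal B$. Apply (1) to each of them and integrate over $\mathcal B$. The Sobolev embedding $H^{p+2}(\mathcal B)\subset C^1(\mathcal B)$ gives
$$
\|T_N(S)-T_N^*(S)\|_{C^1(\mathcal B)}=O_p(\sqrt\Delta).
$$
By (A1) and the uniform law of large numbers, $T^*_N(S)/N\to\Psi$ in $C^1(\mathcal B)$ in probability. The same is then true of $T_N(S)/N$.

Choose $\mathcal B$ so small that $\nabla\Psi$ is close to $\nabla\Psi(\beta^0)$ on it. By the contraction principle, any function $\psi$ that is close enough to $\Psi$ in $C^1(\mathcal B)$ has exactly one zero in $\mathcal B$, and satisfies $|\psi(\beta)-\psi(\beta')|\ge c|\beta-\beta'|$. Hence $c|\hat\beta-\hat\beta^*|\le N^{-1}\sup_{\mathcal B}|T_N(S)-T_N^*(S)|$. ∎

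*Corollary 5.* The quadratic $\mathrm{MSE}_t$ is minimized by $w_i=\omega(X_i;\hat\alpha_t)$, where
$$
\omega(x;\alpha)=1+x^\top\alpha,\qquad
\hat\alpha_t=\Bigl(I+\sum_{i\le t}\delta_iX_iX_i^\top\Bigr)^{-1}\sum_{i\le t}(1-\delta_i)X_i .
$$
C1 holds with $\mathcal A=\mathbb R^p$. Put $\Sigma=E(\delta XX^\top)$, $\alpha^0=\Sigma^{-1}E\{(1-\delta)X\}$, $\xi=\Sigma^{-1}X\{1-\delta\omega^0(X)\}$ and $\hat\Sigma=t^{-1}(I+\sum_{i\le t}\delta_iX_iX_i^\top)$. Then
$$
r_t=(\hat\Sigma^{-1}\Sigma-I)B_t-\hat\Sigma^{-1}\alpha^0.
$$
The matrix $\hat\Sigma^{-1}$ is bounded outside an event of probability $Ce^{-ct}$, and its norm never exceeds $t$. So C2 holds.

With $y_i=w_i-\omega_t(X_i)$, the excess risk equals $\sum_i\delta_iy_i^2+|\sum_i\delta_iy_iX_i|^2$. Its mean is $\sum_{j\le p}E\{T_t(Z^{(j)})-T_t^*(Z^{(j)})\}^2$ for $Z^{(j)}=X^{(j)}+\eta/\sqrt p$. Here $X^{(j)}$ is the $j$-th coordinate of $X$, and $\eta$ is an independent random sign playing the role of the response.

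For $Z^{(j)}$ we have $a^\top\xi=X^{(j)}\{1-\delta\omega^0(X)\}$. This is nondegenerate for some $j$, because $P(\delta=0,X\ne0)>0$. So C4 holds, and both bounds follow from Theorem 3. ∎

### A.6 Proof of Theorem 6

Let $P_b(x)=P\{X\in\mathcal C_b(x)\}$ and $\varrho_b=P_b/\hat P_b$. The empirical fraction in $\hat P_b(x)$ differs from $P_b(x)$ by at most $C_q/b$ in $L^q$. Since $\hat P_b\ge b^{-2/3}$, every moment of $\varrho_b(x)$ is bounded uniformly in $b$ and $x$.

There are at most $\sqrt b$ cells, so $P\{P_b(X)<b^{-7/12}\}\le b^{-1/12}$ for an independent $X$. It follows that $\varrho_b(X)\to1$ in probability, and hence in every $L^q$. Also, $\hat\omega_b-\omega^0=O_*(1/b)$ by (A1).

Given the earlier blocks, the sum in $\phi_b(x)$ has $2b-1$ i.i.d. terms. Each has second moment at most $CP_b(x)$ and mean at most $P_b(x)|\hat\omega_b-\omega^0|_\infty$ in absolute value. Thus, uniformly in $x$,
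$$
E\phi_b(x)^2\le CE\{b\varrho_b(x)/\hat P_b(x)+b^2\varrho_b(x)^2|\hat\omega_b-\omega^0|_\infty^2\}\le Cb^{5/3}. \tag{A12}
$$

Let $t$ lie in block $b_*+1$. For $i$ in block $b+1$, the variables $\{\delta_iZ_i\phi_b(X_i)-\Gamma\phi_b\}/(2b+1)$ are martingale differences. By (A12), their sum up to $t$ has second moment at most $Cb_*^{5/3}=o(t)$. Moreover,
$$
\Gamma\phi_b=\sum_{i\in\text{block }b}\{\delta_i\hat\omega_b(X_i)-1\}m_b(X_i),\qquad
m_b(x)=\frac1{\hat P_b(x)}\int_{\mathcal C_b(x)}\pi\hat\omega_bm\,dP .
$$
The function $m_b$ is determined by the blocks before $b$. The cell averages of $m$ converge to $m$ in $L^2$, because the cell diameters tend to zero. Since $m\in L^4$, Hölder's inequality and the limits of $\varrho_b$ and $\pi\hat\omega_b$ give
$$
\eta_b^2:=E\int(m_b-m)^2dP\to0 .
$$

Any fixed partial sum of the terms of $\Gamma\phi_b$ is $O_p(\sqrt b)$, by its conditional mean and variance. So the incomplete corrections in blocks $b_*$ and $b_*+1$ are $o_p(\sqrt t)$. With $b$ denoting the block of record $i$, we get
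$$
T_t=\sum_{i\le t}\bigl[m_b(X_i)+\delta_i\hat\omega_b(X_i)\{Z_i-m_b(X_i)\}\bigr]+o_p(\sqrt t).
$$
The difference between this summand and the one in (9) is
$$
\delta_i(\hat\omega_b-\omega^0)(X_i)\{Z_i-m(X_i)\}-\{\delta_i\hat\omega_b(X_i)-1\}(m_b-m)(X_i).
$$
Its second moment tends to zero. Its conditional mean given the past is $-\int\pi(\hat\omega_b-\omega^0)(m_b-m)\,dP$, which has $L^1$ norm at most $C\eta_b/b$. Hence the centered differences sum to $o_p(\sqrt t)$, and the conditional means sum to $O_p(\sum_{b\le b_*+1}\eta_b)=o_p(\sqrt t)$. This proves (9).

Finally, (A12) gives $\sup_iE\{|w_i|(1+|Y_i|)\}<\infty$. Under C5, the second derivatives of $T_t(S)/t$ are therefore bounded in probability, uniformly on $\mathcal B$. Together with (9), applied to $S$ and $\nabla_\beta S$ at each $\beta$, this gives $T_t(S)/t\to\Psi$ in $C^1(\mathcal B)$ in probability. The root exists as in Appendix A.5, and a Taylor expansion at $\beta^0$ gives the stated influence function. ∎
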